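\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\title{Categorical Matrix Completion without Random Matrix Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Cao and Xie for
nuclear norm constrained maximum likelihood with categorical observations.
Earlier proofs need a sharp estimate for the spectral norm of a sparse random
matrix. We replace it by a scalar Chernoff bound, summed over integer weights
and signs attached to the rows and columns. The argument also removes the
logarithmic term and makes the failure probability exponentially small.
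One correction is necessary: the published statement is false for some link
functions with three categories, because a lemma on the separation of the links
fails. We prove the bound whenever that lemma holds, even in a form weakened by
the number of categories. This includes all binary, monotone and multinomial
logistic links. The underlying bound in Kullback--Leibler divergence needs no
separation. We also prove the accompanying lower bound by a coupling, under
fewer hypotheses.
\end{abstract}

\section{Introduction}

In categorical matrix completion, each entry of an unknown $d_1\times d_2$ matrix
$M$ determines a distribution on $K$ labels, such as the possible ratings of a
film. Labels are drawn at about $m$ random positions, and the task is to estimate
$M$. Building on the one-bit theory of Davenport, Plan, van den Berg and Wootters
\cite{DPBW}, Cao and Xie \cite{CX} bound the mean squared error of a constrained
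maximum likelihood estimator. Their bound has order $\sqrt{r(d_1+d_2)/m}$ for
matrices of approximate rank $r$, once $m\ge(d_1+d_2)\log(d_1d_2)$.

In this paper we obtain this rate, for every $m$, by an elementary argument.
Every feasible matrix can be written as
\[
X_{ij}=\alpha\sqrt{r a_i b_j}\,\sin(\pi Z_{ij}/2),
\]
where $\alpha$ bounds the entries, the weights $a_i,b_j$ are positive integers of
average at most $2$, and $Z$ is an average of rank-one sign matrices. There are
at most $8^{d_1+d_2}$ choices of weights and signs. The contraction step, which
is needed anyway to remove the link functions, removes the sine as well. Entries
of large weight are handled by the constraint $|X_{ij}|\le\alpha$. What remains
is a product of scalar expectations. The passage from divergence to squared error
in \cite{CX} is not valid for all links, so we state the condition it requires,
verify it for the standard links, and show that it cannot be omitted.

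The closest arguments are those of \cite{DPBW,CX}. We keep their use of
symmetrization and contraction \cite{LT}, and their comparison of the likelihoods
at the estimate and at the truth. They continue with nuclear--spectral duality and
high moments of the norm of a sparse sign matrix, bounded through Seginer's
theorem \cite{Seginer} and estimates for the largest row and column. All of that
is absent here. Seginer's theorem can be replaced by the bound of Bandeira and van
Handel \cite{BvH}, which rests on a trace comparison and Gaussian process theory.
The shorter route through the matrix Bernstein inequality \cite{FS} loses the
square root of a logarithm. Srebro and Shraibman \cite{SS} reduce the
\emph{max-norm} ball to sign matrices by Grothendieck's inequality, and Cai and
Zhou \cite{CZ} apply this to one-bit data; this concerns a smaller class and a
different estimator. Our weights extend their counting idea to the nuclear norm,
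and we need only the random hyperplane identity, familiar from \cite{GW}, in place
of Grothendieck's inequality. Separating light and heavy entries goes back to Kahn
and Szemer\'edi \cite{FKS}, and boundedness is used to dispose of some entries in
the nuclear norm analysis of \cite{ShSh}. Faster rates for a penalized estimator
of an exactly low-rank matrix are given in \cite{KLMS}.

Section II describes the model, and Section III states the lemmas and the two
bounds. Section IV contains the counterexample and Section V concludes. The proofs
are in the appendix, and none of them relies on a cited result.

We write $[d]=\{1,\dots,d\}$ and $n=d_1+d_2$. The norms $\|X\|_F$, $\|X\|_*$ and
$\|X\|_\infty$ are the Frobenius norm, the sum of the singular values and the
largest absolute entry; $|u|$ is the Euclidean length of a vector. A random sign
is uniform on $\{-1,1\}$. For probability vectors $P,Q$, put
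\[
D(P\|Q)=\sum_k P_k\log\frac{P_k}{Q_k},\qquad
d_H^2(P,Q)=\sum_k\bigl(\sqrt{P_k}-\sqrt{Q_k}\bigr)^2 .
\]
The inequality $-\log t\ge2(1-\sqrt t)$ gives $D\ge d_H^2$.

\section{Formulation}

Fix $\alpha>0$ and a rank parameter $r\ge1$. The unknown matrix $M$ lies in
\[
\cS=\bigl\{X\in\mathbb{R}^{d_1\times d_2}:\
\|X\|_*\le\alpha\sqrt{rd_1d_2},\ \|X\|_\infty\le\alpha\bigr\}.
\]
The links $f_1,\dots,f_K$ are positive differentiable functions on
$[-\alpha,\alpha]$ with sum $1$, and $f=(f_1,\dots,f_K)$. In the binomial sampling
model, each position belongs to $\Omega$ independently with probability
$p=m/(d_1d_2)$. Given $\Omega$, we observe independent labels with
\[
\mathbb{P}(Y_{ij}=k)=f_k(M_{ij}),\qquad (i,j)\in\Omega,\ k\in[K].
\]
The estimator is any maximizer
\begin{equation}\label{eq:mle}
\widehat M\in\arg\max_{X\in\cS}F(X),\qquad
F(X)=\sum_{(i,j)\in\Omega}\log f_{Y_{ij}}(X_{ij}).
\end{equation}
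The feasible set printed in \cite{CX} also requires nonnegative entries. Our
results cover that version too: the upper bound uses only that
$M,\widehat M\in\cS$ and $F(\widehat M)\ge F(M)$, and the lower bound uses only
nonnegative matrices.

\section{Performance bounds}

As in \cite{CX}, let $L_\alpha,\beta_\alpha^-,\beta_\alpha^+$ be positive
constants such that, for $|x|\le\alpha$,
\begin{equation}\label{eq:links}
\max_k\frac{|f_k'(x)|}{f_k(x)}\le L_\alpha,\qquad
\beta_\alpha^-\le\max_k\frac{f_k'(x)^2}{f_k(x)}\le\beta_\alpha^+ .
\end{equation}
In particular, each $\log f_k$ is $L_\alpha$-Lipschitz. We call the links
\emph{separated} if
\begin{equation}\label{eq:sep}
D\bigl(f(x)\|f(y)\bigr)\ge\frac{\beta_\alpha^-}{4K}(x-y)^2
\qquad\text{for all }x,y\in[-\alpha,\alpha].
\end{equation}
Lemma 2 of \cite{CX} asserts that \eqref{eq:links} implies the stronger inequality
$d_H^2(f(x),f(y))\ge\beta_\alpha^-(x-y)^2/4$. Section IV shows that it implies
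neither. For matrices, $D(f(M)\|f(X))$ denotes the average of
$D(f(M_{ij})\|f(X_{ij}))$ over all positions.

The upper bound rests on three lemmas. Let $\cC$ be the convex hull of the
matrices $st^T$ with $s\in\{-1,1\}^{d_1}$ and $t\in\{-1,1\}^{d_2}$. Let $\cW$ be
the set of pairs $(a,b)$ of positive integer vectors, of lengths $d_1$ and $d_2$,
with $\sum_ia_i\le2d_1$ and $\sum_jb_j\le2d_2$. The partial sums of $a$ and $b$
form subsets of $[2d_1]$ and $[2d_2]$ that determine the pair, so $|\cW|\le4^n$.

\begin{lemma}[Representation]\label{lem:rep}
For each $X\in\cS$ there are $(a,b)\in\cW$ and $Z\in\cC$ such that
\begin{equation}\label{eq:rep}
X_{ij}=\alpha\sqrt{ra_ib_j}\,\sin(\pi Z_{ij}/2)\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

The second lemma is the one-sign, exponential case of the contraction principle
\cite{LT}. We include a proof, adapted from the usual argument for
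expectations \cite{MZ}.

\begin{lemma}[One sign]\label{lem:sign}
Let $u,\psi,\ell$ be bounded real functions on a nonempty set $T$. Suppose that
$|\psi(z)|\le|\ell(z)|$ and $|\psi(z)-\psi(z')|\le|\ell(z)-\ell(z')|$ for all
$z,z'\in T$. Then, for a random sign $\varepsilon$,
\[
\E\sup_T e^{u+\varepsilon\psi}\le\E\sup_T e^{u+\varepsilon\ell}.
\]
\end{lemma}

\begin{lemma}[Exponential moment]\label{lem:mgf}
Let $G(X)=F(X)-F(0)-\E[F(X)-F(0)]$. Under binomial sampling, for $|\theta|\le1$,
\[
\E\sup_{X\in\cS}\exp\Bigl(\frac{\theta\,G(X)}{\pi\alpha L_\alpha}\Bigr)
\le8^n e^{8\theta^2rm}.
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $M\in\cS$, let the links satisfy \eqref{eq:links}, and let $\Omega$ follow the
binomial model. With probability at least $1-e^{-(d_1+d_2)}$, every solution of
\eqref{eq:mle} satisfies
\begin{equation}\label{eq:kl}
D\bigl(f(M)\|f(\widehat M)\bigr)\le76\,\alpha L_\alpha\sqrt{\frac{r(d_1+d_2)}{m}} .
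\end{equation}
If the links are separated, then on the same event
\begin{equation}\label{eq:mse}
\frac{\|M-\widehat M\|_F^2}{d_1d_2}\le
\frac{304\,\alpha KL_\alpha}{\beta_\alpha^-}\sqrt{\frac{r(d_1+d_2)}{m}} .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{CX} has an absolute constant $C'$ in place of $304$, an extra
factor $\sqrt{1+n\log(d_1d_2)/m}$, and failure probability $C/(d_1d_2)$. Since
$e^{-n}<1/(d_1d_2)$, both of its bounds follow from \eqref{eq:mse} for every
family of links for which Lemma 2 of \cite{CX} is true.
\end{remark}

For the usual links, separation is automatic.

\begin{lemma}[Separated links]\label{lem:sep}
Under \eqref{eq:links}, condition \eqref{eq:sep} holds in each of these cases:
\begin{itemize}
\item[(a)] the links are multinomial logistic, $f_k(x)\propto e^{c_k+\lambda_kx}$;
here $4K$ can be replaced by $2$;
\item[(b)] every $f_k$ is monotone, as is always the case when $K=2$;
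\item[(c)] a single index $k$ satisfies $f_k'^2/f_k\ge\beta_\alpha^-$ on all of
$[-\alpha,\alpha]$; here $4K$ can be replaced by $4$.
\end{itemize}
For arbitrary log-concave links, \eqref{eq:sep} holds with $36K^2$ in place
of $4K$.
\end{lemma}

\begin{remark}
Case (a) is the model fitted in \cite{CX}. For it, the factor $304K$ in
\eqref{eq:mse} improves to $152$.
\end{remark}

The lower bound is independent of the results above. Its proof uses a product
prior, as in Assouad's method \cite{Yu}, and needs neither a packing set nor
Fano's inequality.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha,r\ge1$, let the links satisfy \eqref{eq:links}, and let $\Omega$ be a
fixed set of $m\ge1$ positions. Put
\[
\eta=\min\Biggl\{\frac1{128},\ \frac{\alpha}{256\sqrt{K\beta_\alpha^+}}
\sqrt{\frac{r\max\{d_1,d_2\}}{m}}\Biggr\},
\]
and suppose that $\eta\ge r\alpha^2/\min\{d_1,d_2\}$. For every estimator
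$\widehat M$ there is an $M\in\cS$ such that
$\|M-\widehat M\|_F^2\ge\eta\,d_1d_2$ with probability at least $3/4$.
\end{theorem}

\begin{remark}
This is Theorem 2 of \cite{CX} without its conditions on the monotonicity of
$f_k$ and $f_k'$ and on the size of $f_K$.
\end{remark}

\section{A counterexample}

Conditions \eqref{eq:links} keep the curve $x\mapsto f(x)$ moving, but with three
categories it can return to its starting point. Take $K=3$, $\alpha=r=1$ and
\[
f_k(x)=\frac{2+\cos\bigl(2\pi(x+k/3)\bigr)}{6},\qquad k=1,2,3.
\]
These functions sum to $1$ and take values in $[1/6,1/2]$. The three numbers
$\sin^2(2\pi(x+k/3))$ sum to $3/2$, so one of them is at least $1/2$. Hence
\eqref{eq:links} holds with $L_\alpha=2\pi$, $\beta_\alpha^-=\pi^2/9$ and
$\beta_\alpha^+=2\pi^2/3$.

The zero matrix and the all-ones matrix both lie in $\cS$. They give the same
distribution of observations, because $f(0)=f(1)$. No matrix is at mean squared
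distance less than $1/4$ from both. Any estimator therefore has mean squared error
at least $1/4$, with probability at least $1/2$, at one of the two. But for
$d_1=d_2=d$ and $m=d^2$, Theorem 1 of \cite{CX} promises error $O(d^{-1/2})$ with
probability tending to $1$. So that theorem is false as printed. The faulty step
is in the proof of its Lemma 2, where $K$ applications of the mean value theorem
produce $K$ points that are then treated as one.

\section{Discussions}

The spectral norm appears in earlier proofs because they drop the constraint
$\|X\|_\infty\le\alpha$ after contraction. Using that constraint on the heavy
entries leaves only bounded scalar variables, and this is also why no logarithm
appears. The divergence bound \eqref{eq:kl} uses nothing about the links except
$L_\alpha$, while the squared error depends in addition on their separation. For
general log-concave links, which make \eqref{eq:mle} a convex program,
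Lemma~\ref{lem:sep} gives \eqref{eq:mse} with an extra factor $9K$. We do not
determine the best dependence on $K$ for that class.

\appendices
\section*{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Take a singular value decomposition $X/(\alpha\sqrt r)=U\Sigma V^T$, so that
$\operatorname{tr}\Sigma\le\sqrt{d_1d_2}$. Let $u_i$ and $v_j$ be the rows of
$(d_1/d_2)^{1/4}U\Sigma^{1/2}$ and $(d_2/d_1)^{1/4}V\Sigma^{1/2}$. Then
\[
X_{ij}=\alpha\sqrt r\,\langle u_i,v_j\rangle,\qquad
\sum_i|u_i|^2\le d_1,\qquad\sum_j|v_j|^2\le d_2 .
\]
Set $a_i=\lfloor|u_i|^2\rfloor+1$ and $b_j=\lfloor|v_j|^2\rfloor+1$, so
$(a,b)\in\cW$. Lengthen the $u_i$ in one new coordinate, and the $v_j$ in another,
until $|u_i|^2=a_i$ and $|v_j|^2=b_j$. The products $\langle u_i,v_j\rangle$ do
not change. Thus $X_{ij}=\alpha\sqrt{ra_ib_j}\cos\varphi_{ij}$, where
$\varphi_{ij}\in[0,\pi]$ is the angle between $u_i$ and $v_j$.

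Let $s_i$ and $t_j$ be the signs of $\langle\xi,u_i\rangle$ and
$\langle\xi,v_j\rangle$, for a standard Gaussian vector $\xi$. The projection of
$\xi$ on a plane containing $u_i$ and $v_j$ has uniform direction, so
$\mathbb{P}(s_i\ne t_j)=\varphi_{ij}/\pi$. The matrix $Z=\E[st^T]\in\cC$ therefore
has $Z_{ij}=1-2\varphi_{ij}/\pi$, and $\sin(\pi Z_{ij}/2)=\cos\varphi_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
Put $A_\pm=\sup e^{u\pm\psi}$, $B_\pm=\sup e^{u\pm\ell}$ and
$B=\max\{B_+,B_-\}=\sup e^{u+|\ell|}$. The first hypothesis gives $A_\pm\le B$.
The second gives
\[
A_+A_-\le\sup_{z,z'}e^{u(z)+u(z')+|\ell(z)-\ell(z')|}=B_+B_-,
\]
since exchanging $z$ and $z'$ removes the absolute value. Expanding
$(B-A_+)(B-A_-)\ge0$, we get
\[
A_++A_-\le B+A_+A_-/B\le B+B_+B_-/B=B_++B_- .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Define
\[
g_{ij}(x)=\frac{\theta}{\pi\alpha L_\alpha}\log\frac{f_{Y_{ij}}(x)}{f_{Y_{ij}}(0)}
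\quad\text{if }(i,j)\in\Omega,\qquad g_{ij}=0\quad\text{otherwise}.
\]
Define $\tilde g_{ij}$ in the same way from an independent copy
$(\tilde\Omega,\tilde Y)$ of the data, and put $\psi_{ij}=g_{ij}-\tilde g_{ij}$.
Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega\cup\tilde\Omega$. These
indicators are independent, with common mean $q\le2p$. For
$x,y\in[-\alpha,\alpha]$,
\begin{equation}\label{eq:psi}
\psi_{ij}(0)=0,\qquad
|\psi_{ij}(x)-\psi_{ij}(y)|\le\frac{2|\theta|\delta_{ij}}{\pi\alpha}|x-y|,\qquad
e^{|\psi_{ij}(x)|}\le2^{\delta_{ij}},
\end{equation}
where the last bound follows from the first two and $2/\pi<\log2$.

The functions $\psi_{ij}$ are independent and symmetric, so multiplying them by
independent random signs $\varepsilon_{ij}$ preserves their joint law. By Jensen's
inequality over the second copy, the expectation in the lemma is at most
\begin{equation}\label{eq:sym}
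\E\sup_{X\in\cS}\exp\sum_{i,j}\varepsilon_{ij}\psi_{ij}(X_{ij}).
\end{equation}

Fix $(a,b)\in\cW$. Write $X(Z)$ for the matrix in \eqref{eq:rep}, and let
$T=\{Z\in\cC:X(Z)\in\cS\}$, which contains $0$. Put
$w_{ij}=|\theta|\sqrt{ra_ib_j}$. Call $(i,j)$ \emph{light} if $w_{ij}\le1$ and
\emph{heavy} otherwise. On heavy entries use the last bound in \eqref{eq:psi}.
On light entries, \eqref{eq:psi} and $|\sin x-\sin y|\le|x-y|$ show that the
functions
\[
\psi(Z)=\psi_{ij}(X(Z)_{ij}),\qquad\ell(Z)=\delta_{ij}w_{ij}Z_{ij}
\]
satisfy the hypotheses of Lemma~\ref{lem:sign} on $T$. Apply that lemma to each
light entry in turn, conditionally on both samples and on the other signs, with
$u$ the current sum of the other light terms. This gives
\begin{align*}
\E\sup_{Z\in T}\exp\sum_{i,j}\varepsilon_{ij}\psi_{ij}(X(Z)_{ij})
&\le\E\Bigl[\Bigl(\prod_{\rm heavy}2^{\delta_{ij}}\Bigr)
 \sup_{Z\in\cC}\exp\sum_{\rm light}\varepsilon_{ij}\delta_{ij}w_{ij}Z_{ij}\Bigr]\\
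&\le\sum_{s,t}\ \prod_{\rm heavy}\E\,2^{\delta_{ij}}
 \prod_{\rm light}\E\,e^{\varepsilon_{ij}\delta_{ij}w_{ij}s_it_j},
\end{align*}
because a linear function on $\cC$ is maximized at some $st^T$.

A heavy factor equals $1+q$, and a light factor equals $1+q(\cosh w_{ij}-1)$. Both
are at most $1+qw_{ij}^2$, since $\cosh w\le1+w^2$ on $[0,1]$. There are $2^n$
pairs $(s,t)$, and
\[
q\sum_{i,j}w_{ij}^2\le2p\,\theta^2r\,(2d_1)(2d_2)=8\theta^2rm .
\]
So the contribution of $(a,b)$ is at most $2^ne^{8\theta^2rm}$. By
Lemma~\ref{lem:rep}, \eqref{eq:sym} is at most the sum of these contributions over
$\cW$, and $|\cW|\le4^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Write $\Delta=D(f(x)\|f(y))$ and $\beta=\beta_\alpha^-$.

(a) Let $A(x)=\log\sum_ke^{c_k+\lambda_kx}$. Then $\Delta=A(y)-A(x)-A'(x)(y-x)$
and $A''=\sum_kf_k(\lambda_k-A')^2=\sum_kf_k'^2/f_k\ge\beta$. Taylor's theorem
gives $\Delta\ge\beta(x-y)^2/2$.

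(b) Choose signs $\sigma_k$ with $\sigma_kf_k'\ge0$. The function
$h=\sum_k\sigma_k\sqrt{f_k}$ has $h'\ge\sqrt\beta/2$. By the mean value theorem
and the Cauchy--Schwarz inequality,
\[
\beta(x-y)^2/4\le(h(x)-h(y))^2\le K\,d_H^2(f(x),f(y))\le K\Delta .
\]
If $K=2$, then $f_1'=-f_2'$ never vanishes. By Rolle's theorem both links are
injective, hence monotone.

(c) The mean value theorem gives
$\beta(x-y)^2/4\le(\sqrt{f_k(x)}-\sqrt{f_k(y)})^2\le\Delta$.

Finally, let the links be log-concave, and let $I$ be the interval between $x$ and
$y$. The function $z\mapsto D(f(x)\|f(z))$ is convex and vanishes at $x$, so it is
at most $\Delta$ on $I$. Hence $|\sqrt{f_k(z)}-\sqrt{f_k(x)}|\le\sqrt\Delta$ on
$I$. Each $\sqrt{f_k}$ is unimodal, so its total variation on $I$ is at most
$3\sqrt\Delta$. Therefore
$\sqrt\beta\,|x-y|/2\le\sum_k\int_I|(\sqrt{f_k})'|\le3K\sqrt\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
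The Lipschitz bound on $\log f_k$ gives $D(f(x)\|f(y))\le2\alpha L_\alpha$, which
proves \eqref{eq:kl} if $m<n$. If $m\ge n$, apply Lemma~\ref{lem:mgf} and Markov's
inequality with $\theta=\pm\sqrt{n/(rm)}$:
\[
\mathbb{P}\Bigl(\sup_{\cS}|G|>12\pi\alpha L_\alpha\sqrt{rmn}\Bigr)
\le2\cdot8^ne^{8n-12n}\le e^{-n}.
\]
For each fixed $X$ we have $\E[F(X)-F(M)]=-mD(f(M)\|f(X))$. Hence, identically
in $X\in\cS$,
\[
F(X)-F(M)=G(X)-G(M)-mD\bigl(f(M)\|f(X)\bigr).
\]
At $X=\widehat M$ the left side is nonnegative, so
$mD(f(M)\|f(\widehat M))\le2\sup_{\cS}|G|$. This proves \eqref{eq:kl}, as
$24\pi<76$. Averaging \eqref{eq:sep} over the entries then gives \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By transposition assume $d_1\le d_2$. Put $\gamma=\sqrt{128\eta}\le1$ and
$\rho=\lfloor r\alpha^2/\gamma^2\rfloor$. Then $1\le\rho\le d_1/128$ and
$\rho\ge r\alpha^2/(2\gamma^2)$. Choose $\rho$ disjoint groups of
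$\lfloor d_1/\rho\rfloor\ge d_1/(2\rho)$ rows each. A \emph{block} is the
intersection of a group with a column. Keep the blocks that contain at most
$2m/(\rho d_2)$ observed positions. Their number $N$ satisfies
$N\ge\rho d_2/2\ge64$.

Let $M$ be constant on each kept block, with value $0$ or $\gamma$ chosen
independently and uniformly, and let $M$ vanish elsewhere. Its rank is at most
$\rho$, so $\|M\|_*\le\gamma\sqrt{\rho d_1d_2}\le\alpha\sqrt{rd_1d_2}$ and
$M\in\cS$.

Let $P_0,P_\gamma$ be the two possible laws of the data in a kept block. The mean
value theorem gives $d_H^2(f(0),f(\gamma))\le K\beta_\alpha^+\gamma^2/4$. Since
$1-d_H^2/2$ is multiplicative over product measures, $d_H^2$ is subadditive, and
\[
d_H^2(P_0,P_\gamma)\le\frac{2m}{\rho d_2}\cdot\frac{K\beta_\alpha^+\gamma^2}{4}
\le\frac{mK\beta_\alpha^+\gamma^4}{r\alpha^2d_2}\le\frac14 .
\]
By the Cauchy--Schwarz inequality,
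$\frac12\|P_0-P_\gamma\|_1\le d_H(P_0,P_\gamma)\le\frac12$, so
$\min\{P_0,P_\gamma\}$ has mass at least $\frac12$. We can therefore write
$P_v=\frac12R+\frac12Q_v$ for $v\in\{0,\gamma\}$, with probability laws
$R,Q_0,Q_\gamma$. Generate the data of each kept block by tossing a fair coin and
drawing from $R$ on heads and from $Q_v$ on tails.

Given the coins, the data and any randomness of the estimator, the values on the
heads blocks are still independent and uniform. On each block, at least one of the
two constant values is at mean squared distance at least $\gamma^2/4$ from
$\widehat M$. Designate one such value, as a function of $\widehat M$. The number
of heads blocks that carry their designated value is then binomial with parameters
$N$ and $1/4$. By Chebyshev's inequality, it is below $N/8$ with probability at
most $12/N<1/4$. Otherwise,
\[
\|M-\widehat M\|_F^2\ge\frac N8\cdot\frac{d_1}{2\rho}\cdot\frac{\gamma^2}{4}
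\ge\frac{\gamma^2d_1d_2}{128}=\eta\,d_1d_2 .
\]
This event has probability at least $3/4$ on average over $M$, and hence for some
fixed $M$.
\end{proof}

\end{document}
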